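# Exact Model Generation from Traces with Anonymous Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

A trace of a black box real-time system may show that a message crossed the bus without showing who sent or received it. We ask whether such traces still determine the message graph, and how many periods this takes. We consider acyclic designs on $n$ tasks in which every task and message occurs in every period, delays are unrestricted, and only the order of events is recorded.

The graph is determined exactly, even if the tasks always run in the same order. A polynomial-time algorithm recovers it from any trace that contains $\lfloor n/2\rfloor+1$ suitable periods. For $n\ge5$, every learner needs $\lceil n/2\rceil$ periods for some design. In contrast, making the true design the unique most specific design that matches the trace takes $\Theta(2^n/\sqrt n)$ periods in the worst case, even when the periods are chosen optimally. Comparing two designs for specificity is coNP-complete. Finally, if the task order is fixed and messages are placed independently and uniformly, polynomially many random periods suffice.

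## 1. Introduction

Timing analysis of an embedded system requires knowing which tasks exchange messages. When the system is built from black box components, this has to be inferred from traces. Feng, Wang, Zheng, Kanajan and Seshia [7] formulated the problem for traces in which tasks are named and messages are anonymous. Following Mitchell [13], they search for the most specific hypotheses that match a trace. If several remain, they call for more data, and they caution that a scheduler of limited variety may never supply it. This leaves open what anonymity really hides, and how much data is needed to recover the rest.

Most work on mining precedence relations uses the order or timing of named events [10, 12, 18]. Task orders reveal at most the transitive closure of a design, and they show two tasks to be independent only if both orders occur. Lee, Tiňo and Styles [11] recently characterized the limits of such data for mixtures of partial orders. Message flow mining [14] assumes that messages name their endpoints. Traffic analysis of anonymity systems [15] observes how many messages each user sends and receives, which our traces do not show. We know of no earlier exact recovery guarantee, or bound on the number of periods, for the traces of [7].

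We answer both questions for designs without conditional behavior. The useful statistic is the least number of messages ever seen between two tasks. It identifies every edge, including edges implied by transitivity, from $\lfloor n/2\rfloor+1$ suitable periods (Theorems 1 and 2). For $n\ge 5$, this is optimal among all learners when $n$ is odd, and within one period of optimal when $n$ is even.

Waiting for a unique most specific design is exponentially slower. Its worst-case cost is $\binom n{\lfloor n/2\rfloor}$ periods, up to a constant factor (Theorem 3). The gap appears in ordinary designs. If nine tasks feed one task, which feeds nine others, then 10 periods suffice for our algorithm, while convergence requires at least 15,876. We also show that the specificity test is coNP-complete (Theorem 4), and give a polynomial-time learner for uniformly random delays under a fixed task order (Theorem 5).

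Several tools are borrowed. For a fixed task order, the vectors of message counts are the lattice points of a Minkowski sum of simplices [16], called an interval hypergraphic polytope in [3]. Lemma 1 and the inversion in Theorem 1 are standard facts in that language, and we include their short proofs. The upper bound in Theorem 2 uses the zigzag book embedding of the complete graph [4]. Theorem 4 uses the encoding of cuts by Alon and Naor [1]. Theorem 5 follows network tomography [17] in using covariances of aggregate counts.

## 2. The Learning Problem

### 2.1. Model of Computation

A *design* $G$ is a directed acyclic graph, without parallel edges, on a set $T$ of $n$ tasks. An edge $uv$ is a message from $u$ to $v$. An execution lists every task and every edge once, with each edge $uv$ after $u$ and before $v$. Replacing all edges by the symbol $\bullet$ gives a *period*. We write $L(G)$ for the set of periods of $G$. A *trace* of $G$ is a nonempty subset of $L(G)$.

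This is the model of [7] with two restrictions. First, there are no conditional messages; Section 3.2 discusses them. Second, we keep only the order of events. A time-stamped period takes this form when its events are sorted by start time. Our lower bounds concern learners that see only this order.

### 2.2. Basic Definitions

**Definition 1 (Intervals).** Let $w$ be a word that contains every task once, together with some symbols $\bullet$. A *gap* is the space between two consecutive tasks. An *interval* is a nonempty set of consecutive tasks. For an interval $S$, let $w(S)$ be the number of symbols $\bullet$ between its first and last tasks.

**Definition 2 (Tight and convex sets).** Let $e_G(S)$ be the number of edges of $G$ with both ends in $S$. A set $S$ is *tight* in $w\in L(G)$ if it is an interval of $w$ and $w(S)=e_G(S)$. It is *convex* in $G$ if it contains every directed path whose two ends it contains.

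Every interval of a period of $G$ is convex in $G$.

**Definition 3 (Specificity).** A design $H$ *matches* a trace $W$ if $W\subseteq L(H)$. We call $G$ *more specific* than $H$ if $L(G)\subseteq L(H)$.

This is Mitchell's order, as stated in Definition 4 of [7]. The algorithm of [7] instead compares dependency tables entry by entry, and under that comparison even a complete trace may not converge. For example, let $P$ be the path $1\to2\to3\to4$. The tables of $P+13$ and $P+14$ both match every trace of $P+13$. A table below both has at most three dependent pairs, so it cannot account for four messages. We therefore use Definition 3, under which a complete trace always converges.

### 2.3. Problem Formulation

**Definition 4 (Identification).** A learner *identifies $G$ from $k$ periods* if $G$ has a trace $W_G$ of size at most $k$ such that the learner returns $G$ on every $W$ with $W_G\subseteq W\subseteq L(G)$.

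Thus $W_G$ is a characteristic sample [6, 9]. On other traces we allow the learner to err or abstain.

**Definition 5 (Convergence).** A trace $W$ of $G$ *converges to $G$* if every design $H$ that matches $W$ satisfies $L(G)\subseteq L(H)$. The least size of such a trace is $c(G)$.

By Theorem 1, specificity is a partial order on designs. Convergence therefore means that $G$ is the only most specific matching design. This is stronger than Angluin's tell-tale condition [2], which excludes only designs strictly more specific than $G$.

We seek the worst-case number of periods under each of the two definitions.

## 3. The Counting Algorithm

### 3.1. Minimum Counts

Fix an alphabetical order on the task names. Given a trace $W$, the algorithm takes four steps.

1. Select the lexicographically first task order $\pi$ that occurs in $W$. Number the tasks $1,\dots,n$ along $\pi$.
2. For $i<j$, let $\mu(i,j)$ be the minimum of $w([i,j])$ over the periods $w\in W$ with task order $\pi$. Put $\mu(i,j)=0$ for $i\ge j$.
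3. For $i<j$, compute
$$\Delta(i,j)=\mu(i,j)-\mu(i+1,j)-\mu(i,j-1)+\mu(i+1,j-1).$$
4. If every $\Delta(i,j)$ is 0 or 1, and the design with edges $\{ij:\Delta(i,j)=1\}$ matches $W$, return that design. Otherwise abstain.

The matching test is given by Lemma 1 below. With prefix sums, the algorithm uses $O(n^2|W|)$ arithmetic operations.

### 3.2. Conditional Behavior

A system with conditional messages has several *modes*, each a design on a subset of the tasks. Group its periods by the set of executed tasks and the number of messages, and run the algorithm on each group. Theorem 1 and the upper bound of Theorem 2 then apply to every mode that is alone in its group.

Some such condition is necessary. With $P$ as above, the extra message of $P+13$ can use gaps 1 and 2. That of $P+24$ can use gaps 2 and 3, and that of $P+14$ can use all three. Hence
$$L(P+13)\cup L(P+24)=L(P+14),$$
and the set of periods cannot distinguish two modes from one.

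### 3.3. A Simple Example

Let $G$ have edges $12,13,24,34,14$, and suppose the tasks always run in the order $1,2,3,4$. The table shows three periods and their counts.

| Period | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[1,3]$ | $[2,4]$ | $[1,4]$ |
|---|---|---|---|---|---|---|
| 1 • • • 2 3 • • 4 | 3 | 0 | 2 | 3 | 2 | 5 |
| 1 • 2 • • • 3 • 4 | 1 | 3 | 1 | 4 | 4 | 5 |
| 1 • • 2 3 • • • 4 | 2 | 0 | 3 | 2 | 3 | 5 |
| $\mu$ | 1 | 0 | 1 | 2 | 2 | 5 |
| $\Delta$ | 1 | 0 | 1 | 1 | 1 | 1 |

The last row is exactly $G$. It shows that tasks 2 and 3 are independent, although they never changed places. It also shows the direct message $14$, which no collection of task orders could reveal.

## 4. Properties of the Algorithm and the Problem

**Lemma 1 (Matching).** A word $w$ as in Definition 1 belongs to $L(G)$ if and only if

(a) its task order is a topological order of $G$;

(b) it has $e_G(T)$ symbols $\bullet$; and

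(c) $w(S)\ge e_G(S)$ for every interval $S$.

*Proof.* Necessity is immediate. For sufficiency, we must assign the edges to distinct symbols $\bullet$ lying between their endpoints.

Take any set $A$ of edges. The gaps available to members of $A$ split into maximal runs of consecutive gaps. Each run consists of the gaps inside some interval $S_r$, and each edge of $A$ has both ends in one of these intervals. So the number of symbols available to $A$ is
$$\sum_r w(S_r)\ge\sum_r e_G(S_r)\ge|A|.$$
Hall's marriage theorem gives the assignment, and (b) makes it a bijection. □

Call a family of intervals *laminar* if any two members are nested or disjoint.

**Lemma 2 (Tightness).** Let $G$ be a design.

(a) For any topological order and any laminar family of its intervals, some period with that order makes all members tight.

(b) For any chain of nonempty convex sets under inclusion, some period makes all members tight.

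(c) If $S$ and $S'$ intersect and are tight in the same period, then no edge joins $S\setminus S'$ to $S'\setminus S$.

*Proof.* (a) Add all singletons to the family. For an edge $uv$, let $A$ be the largest member that contains $u$ but not $v$. Place the message in the gap just after $A$, which lies between $u$ and $v$.

Suppose this gap is inside a member $B$. Then $B$ meets $A$ and is not contained in $A$, so $B\supsetneq A$. By the choice of $A$, the set $B$ contains both $u$ and $v$. Thus every message inside $B$ has both ends in $B$, and $B$ is tight.

(b) Let $S\subseteq S'$ with $S$ convex. Split $S'$ into three blocks: the tasks of $S'\setminus S$ from which $S$ is reachable, then $S$, then the rest. No edge leads from $S$ to the first block, by convexity. No edge leads from the third block to an earlier one, by definition.

Apply this splitting repeatedly, starting from $S'=T$ and descending the chain. We obtain a topological order in which every member of the chain is an interval. Now apply (a).

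(c) Let $q$ be the number of such edges. Both $S\cup S'$ and $S\cap S'$ are intervals, so
$$\begin{aligned}e_G(S)+e_G(S')&=w(S\cup S')+w(S\cap S')\\&\ge e_G(S\cup S')+e_G(S\cap S')=e_G(S)+e_G(S')+q.\end{aligned}$$
Hence $q=0$. □

**Theorem 1 (Identifiability).** Let $W$ be a trace of $G$, and let $\pi$ be the order selected in step 1. If every interval of $\pi$ is tight in some period of $W$ with order $\pi$, then the algorithm returns $G$. In particular, $G$ is determined by its periods with any one topological order.

*Proof.* By Lemma 1 and the hypothesis, $\mu(i,j)=e_G([i,j])$. Every edge inside $[i,j]$, other than $ij$, lies inside $[i+1,j]$ or $[i,j-1]$. It lies inside both exactly when it lies inside $[i+1,j-1]$. Therefore $\Delta(i,j)$ is 1 if $ij$ is an edge, and 0 otherwise.

By Lemma 2(a), the set of all periods with a given topological order satisfies the hypothesis. □

**Theorem 2 (Number of periods).** The algorithm identifies every design on $n$ tasks from $\lfloor n/2\rfloor+1$ periods. For $n\ge5$, every learner that identifies all designs on $n$ tasks needs at least $\lceil n/2\rceil$ periods for some design, regardless of its running time.

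*Proof. Upper bound.* Number the tasks along the lexicographically first topological order of $G$. Two intervals that are neither nested nor disjoint have the form $[i,j]$ and $[i',j']$ with $i<i'\le j<j'$. For these,
$$2\le (i'+j')-(i+j)\le j'-i\le n-1.$$
So the residues of $i+j$ and $i'+j'$ modulo $n+1$ are neither equal nor consecutive.

Take residues in $\{0,\dots,n\}$. For $t=0,\dots,\lfloor n/2\rfloor$, the intervals with residue $2t$ or $2t+1$ thus form a laminar family. Lemma 2(a) gives one period for each family. Every trace of $G$ containing these periods selects the same order in step 1, and Theorem 1 applies.

*Lower bound.* Put $k=\lceil n/2\rceil\ge3$. Let $D$ consist of the path $1\to\dots\to n$ and the edges $(a,a+k)$ for $1\le a\le n-k$. Put $S_a=[a,a+k-1]$ for $1\le a\le k$.

If $a<b$, then $S_a$ and $S_b$ both contain $k$, and the edge $(a,a+k)$ joins $S_a\setminus S_b$ to $S_b\setminus S_a$. By Lemma 2(c), each period makes at most one $S_a$ tight.

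Write $S_a=[i,j]$. Form $D_a$ from $D$ by adding $(i,j)$ and $(i-1,j+1)$, and deleting $(i-1,j)$ and $(i,j+1)$. Ignore any pair that involves $0$ or $n+1$. The deleted pairs have span $k$, so they are edges of $D$. The added pairs have spans $k-1\ge2$ and $k+1$, so they are not.

The number of edges inside an interval $[r,s]$ changes by
$$\big(\mathbf 1[r\le i]-\mathbf 1[r\le i-1]\big)\big(\mathbf 1[s\ge j]-\mathbf 1[s\ge j+1]\big).$$
This is 1 for $S_a$ and 0 for every other interval, including $T$. Both designs contain the path, so Lemma 1 gives
$$L(D_a)=\{w\in L(D): S_a\text{ is not tight in }w\text{ for }D\}.\tag{1}$$

If $|W_D|<k$, then $W_D\subseteq L(D_a)$ for some $a$. The set $W_D\cup W_{D_a}$ is then a trace of both designs, and the learner must return both on it. This is a contradiction. □

If the scheduler always uses one topological order, the upper bound holds with that order, whichever it is.

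**Lemma 3 (Comparison).** Let $W$ be a trace of $G$ in which every nonempty convex set is tight in some period. For any design $H$, the following are equivalent.

(i) $L(G)\subseteq L(H)$.

(ii) $H$ matches $W$.

(iii) The designs have equally many edges, $v$ is reachable from $u$ in $G$ for every edge $uv$ of $H$, and $e_H(S)\le e_G(S)$ for every $S$ convex in $G$.

Such a trace always exists, by Lemma 2(b).

*Proof.* Clearly (i) implies (ii), and (iii) implies (i) by Lemma 1.

Assume (ii). Lemma 1 gives equally many edges. Applied to a period in which $S$ is tight, it also gives $e_H(S)\le e_G(S)$.

Let $uv$ be an edge of $H$. Then $u$ precedes $v$ in the periods of $W$, so $u$ is not reachable from $v$ in $G$. If $v$ were not reachable from $u$ either, then $\{u,v\}$ would be convex, with $e_G=0$ and $e_H=1$. We have just excluded this. □

**Theorem 3 (Cost of convergence).**

(a) Every design on $n$ tasks has $c(G)\le\binom n{\lfloor n/2\rfloor}$.

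(b) For $p\ge2$, the design in which $p$ tasks send to one task, which sends to $p$ others, has $c(G)\ge\binom p{\lfloor p/2\rfloor}^2$.

(c) For all sufficiently large $n$, some design on $n$ tasks has $c(G)\ge\frac1{150}\binom n{\lfloor n/2\rfloor}$.

*Proof.* The subsets of an $n$-set can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains [5]. Keep the nonempty convex sets of each chain, and take one period per chain by Lemma 2(b). This trace converges by Lemma 3, which proves (a).

*A family of rival designs.* Partition the tasks into $X$, $C$ and $Y$, where $|X|=|Y|=p$ and $C\ne\varnothing$. Fix $F\subseteq X\times Y$, and let $G$ have the edges
$$(X\times C)\ \cup\ (C\times Y)\ \cup\ \big((X\times Y)\setminus F\big).$$
Every period runs $X$, then $C$, then $Y$.

View $F$ as an undirected graph. For $Z\subseteq X\cup Y$, write $\bar Z=(X\cup Y)\setminus Z$. Call $Z$ *good* if

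- $|Z|\ge2$ and $F[Z]$ has a spanning tree $R$ of maximum degree at most $|C|+1$; and
- $\bar Z\neq\varnothing$ and $F[\bar Z]$ has a spanning tree $R'$.

We claim that, for every good $Z$, a converging trace must contain a period in which $Z\cup C$ is tight.

Construct $H_Z$ from $G$ as follows. Add the edges of $R$ and $R'$, directed from $X$ to $Y$. For each $v\in Z$, delete $\deg_R(v)-1$ of the edges between $v$ and $C$. For each $v\in\bar Z$, delete one such edge. This adds $2p-2$ edges and deletes $(|Z|-2)+|\bar Z|=2p-2$.

Let $S$ be convex in $G$. If $S$ contains no added edge, then $e_{H_Z}(S)\le e_G(S)$. Otherwise $S$ meets both $X$ and $Y$, so it contains $C$. Put $A=S\cap Z$ and $B=S\cap\bar Z$. Let $\kappa$ and $\kappa'$ be the numbers of components of $R[A]$ and $R'[B]$. Let $\partial$ count the edges of $R$ with exactly one end in $A$. Since $\sum_{v\in A}\deg_R(v)=2e_R(A)+\partial$, we get
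$$\begin{aligned}e_{H_Z}(S)-e_G(S)&=e_R(A)-\sum_{v\in A}(\deg_R(v)-1)+e_{R'}(B)-|B|\\&=\kappa-\partial-\kappa'.\end{aligned}$$

If $A\ne Z$, each component of $R[A]$ has its own edge leaving $A$, so $\kappa\le\partial$. If $A=Z$, the difference is $1-\kappa'$. The difference is therefore positive only for $S=Z\cup C$, where it equals 1.

The set $Z\cup C$ is convex, so $L(G)\not\subseteq L(H_Z)$ by Lemma 3. A converging trace must then contain a period $w\notin L(H_Z)$. Conditions (a) and (b) of Lemma 1 hold for $w$ and $H_Z$. Hence some interval $S$ satisfies $e_G(S)\le w(S)<e_{H_Z}(S)$. It follows that $S=Z\cup C$ and that $S$ is tight, as claimed.

*Proof of (b).* Take $|C|=1$ and $F=X\times Y$. Every $Z$ with $\lfloor p/2\rfloor$ tasks on each side is good, with paths for $R$ and $R'$. In any period, only one such $Z$ makes $Z\cup C$ an interval. The bound follows.

*Proof of (c).* Write $n=2p+|C|$ with $|C|\in\{2,3\}$. Call $Z$ *balanced* if $|Z|=p$ and $\big||Z\cap X|-p/2\big|\le\sqrt p$. For a uniformly random $p$-subset, $|Z\cap X|$ has mean $p/2$ and variance at most $p/4$. By Chebyshev's inequality, at least $\frac34\binom{2p}p$ sets are balanced.

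We show that, for large $p$, there is an $F$ that contains no $K_{7,7}$ and makes at least half of the balanced sets good. Take $F=F_1\cup F_2$, where each $F_i$ contains each pair independently with probability $p^{-1/3}$. The expected number of copies of $K_{7,7}$ is at most $p^{14}(2p^{-1/3})^{49}=o(1)$.

Fix a balanced $Z$, and build a spanning tree of $F[Z]$ in two stages.

1. Start a path at any vertex of $Z$. While each side of $Z$ has at least $\sqrt p$ vertices off the path, extend the path from its current end by an edge of $F_1$. The sides of $Z$ differ in size by at most $2\sqrt p$, so at most $4\sqrt p+1$ vertices remain afterwards.
2. Attach each remaining vertex by an edge of $F_2$ to a path vertex that has no attachment yet. For large $p$, there are always at least $p/4$ candidates on the opposite side.

Each step has at least $\sqrt p$ candidate pairs not yet examined in the relevant $F_i$. It therefore fails with probability at most $\exp(-p^{1/6})$. There are at most $p$ steps, and the resulting tree has maximum degree at most 3.

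The set $\bar Z$ is also balanced, so $Z$ is good with probability at least $1-2p\exp(-p^{1/6})$. By Markov's inequality, at least half of the balanced sets are good with probability $1-o(1)$. The required $F$ exists.

Now suppose that one period makes two distinct sets $Z\cup C$ and $Z'\cup C$ tight, with $|Z|=|Z'|=p$. These intervals have equal length and both contain $C$. Let their first tasks be $d$ positions apart. Then the earlier interval has $d$ tasks of $X$ outside the later one, and the later has $d$ tasks of $Y$ outside the earlier. By Lemma 2(c), all $d^2$ pairs between these tasks lie in $F$. Hence $d\le6$, and one period serves at most seven sets $Z$. Therefore
$$c(G)\ge\frac17\cdot\frac38\binom{2p}p\ge\frac3{448}\binom n{\lfloor n/2\rfloor}\ge\frac1{150}\binom n{\lfloor n/2\rfloor},$$
where we used $n\le 2p+3$. □

A search for most specific designs must also compare its candidates. By Theorem 1, testing $L(G)=L(H)$ amounts to testing $G=H$. Inclusion is harder.

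**Theorem 4 (coNP-completeness).** Given two designs $G$ and $H$, deciding whether $L(G)\subseteq L(H)$ is coNP-complete.

*Proof.* A violation of Lemma 3(iii) can be verified in polynomial time, so the problem is in coNP.

It is NP-complete to decide whether a simple graph has a cut with more than $\theta$ edges [8]. We may assume that $\theta$ lies between 1 and the number of edges. Let $X$ be the vertex set, and let $Y$ be the set of ordered pairs $(u,v)$ of adjacent vertices. Arrange the tasks in six layers
$$\{a\},\ X,\ \{z\},\ C,\ Y,\ B,\qquad |C|=|B|=\theta.$$
The design $G$ has all edges from each layer to the next, and an edge $v\to(u,v)$ for each $(u,v)\in Y$. To obtain $H$, replace each edge $v\to(u,v)$ by $u\to(u,v)$. Also replace the $\theta$ edges from $z$ to $C$ by the $\theta$ edges from $a$ to $B$. The first two conditions of Lemma 3(iii) hold.

Let $S$ be convex in $G$. If it contains no added edge, then $e_H(S)\le e_G(S)$. If it contains an edge from $a$ to $B$, it contains all deleted edges, and the same inequality holds. In the remaining case $S$ meets $X$ and $Y$, so it contains $z$ and $C$. Then
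$$e_H(S)-e_G(S)=\sum_{(u,v)\in S\cap Y}\big(\mathbf 1[u\in S]-\mathbf 1[v\in S]\big)-\theta\le\operatorname{cut}(S\cap X)-\theta.$$
For any $X'\subseteq X$, the value $\operatorname{cut}(X')-\theta$ is attained by the convex set
$$X'\cup\{z\}\cup C\cup\{(u,v)\in Y:u\in X',\ v\notin X'\}.$$
Thus $L(G)\subseteq L(H)$ if and only if no cut has more than $\theta$ edges. □

The periods used in Theorem 2 may be rare. Suppose each message chooses an allowed gap independently and uniformly. For the design $D$ with $n=2k-1$, the interval $S_1$ is tight with probability
$$\prod_{a=1}^{k-1}\frac ak=e^{-k+O(\log k)}.$$
Until this happens, (1) shows that the strictly more specific design $D_1$ matches the trace. We can avoid this wait by using covariances in place of minima.

**Theorem 5 (Random delays).** Suppose the tasks always run in one topological order, and each message independently chooses a uniformly random gap between its sender and receiver. For $0<\delta<1/2$, the design can be recovered with probability at least $1-\delta$ from $O(n^6\log(n/\delta))$ independent periods, in time polynomial in $n$ and $\log(1/\delta)$.

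*Proof.* Number the tasks in their running order. Let $x_g$ count the messages between tasks $g$ and $g+1$, and put $x_0=x_n=0$. Different messages are independent, and each occupies exactly one gap. So for $a<b$,
$$\operatorname{Cov}(x_a,x_b)=-\sum_{uv\in G:\ u\le a,\ v>b}\frac1{(v-u)^2}.$$
Taking differences, for $v\ge u+2$ we obtain
$$\operatorname{Cov}(x_u-x_{u-1},\,x_v-x_{v-1})=\frac{\mathbf 1[uv\in G]}{(v-u)^2}.\tag{2}$$
This is either 0 or greater than $n^{-2}$.

At most $\ell$ edges of span $\ell$ cover a given gap, so $\operatorname{Var}x_g\le\mathbb E x_g\le n$. Let $y=x-x'$, where $x$ and $x'$ come from independent periods. Each $y_g$ is a sum of independent centered variables in $[-1,1]$, with total variance $\sigma^2\le2n$. Hence $\mathbb E y_g^4\le\sigma^2+3\sigma^4=O(n^2)$.

The statistic $\frac12(y_u-y_{u-1})(y_v-y_{v-1})$ has mean (2). By Cauchy–Schwarz, its variance is $O(n^2)$. By Chebyshev's inequality, an average of $O(n^6)$ independent copies is within $1/(3n^2)$ of the mean with probability at least $3/4$. The median of $O(\log(n/\delta))$ such averages reduces the failure probability to $\delta/n^2$. Using the same periods for all pairs, we determine every edge of span at least 2.

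Finally, subtract from $\mathbb E x_u$ the known contributions $1/(v'-u')$ of the longer edges $u'v'$ that cover gap $u$. The result is 1 if $(u,u+1)$ is an edge, and 0 otherwise. The same median argument estimates $\mathbb E x_u$ to within $1/3$. A union bound over all pairs completes the proof. □

## 5. Conclusion

For designs without conditional behavior, and with unrestricted delays, anonymous messages hide nothing about the message graph. About $n/2$ suitable periods determine it, and no learner does better in the worst case. Convergence to a unique most specific design can require $\Theta(2^n/\sqrt n)$ periods. A search that has not converged may therefore already hold far more data than identification requires.

These results are theoretical, and we have not tested them on industrial traces. They rely on variation in message timing, which a real bus may restrict. It remains open whether the optimum for even $n$ is $n/2$ or $n/2+1$, and whether Theorem 5 extends to broad classes of unknown delay distributions.
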